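# Ridges and Basins: Unconditional Convergence in Nonconvex-Nonconcave Games and the Optimal Last-Iterate Rate for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STay-ON-the-Ridge (STON'R) dynamics of Daskalakis, Golowich, Skoulakis and Zampetakis reaches a local min-max equilibrium of a smooth nonconvex-nonconcave game and, more generally, a solution of a smooth variational inequality on $[0,1]^n$. Its guarantee needs three nondegeneracy assumptions and deteriorates with the conditioning of the instance.

We remove the assumptions and determine the best possible exponent of convergence. We give a deterministic dynamics whose gap at time $t$ is $O(t^{-p/(n-1)})$ on every variational inequality with $p$ bounded derivatives, from any initial point. For $n\ge3$, no dynamics that moves at unit speed and observes the instance locally has a larger exponent, even with randomization and unlimited memory. We also show that STON'R itself, run with a vanishing random tilt, converges almost surely to the solution set of every smooth instance, and stops at an exact solution of every real-analytic one.

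## 1 Introduction

Two-player zero-sum games, including those that arise in adversarial learning, are described by problems of the form
$$\min_{\theta\in\Theta}\max_{\omega\in\Omega} f(\theta,\omega).$$
We study *dynamics* for such games. The players move gradually, observe $f$ only where they stand, and should settle at an equilibrium.

For convex-concave $f$, simple methods achieve this with known last-iterate rates [GPDO20]. Without convexity, Nash equilibria may not exist, and a standard substitute is the local min-max equilibrium [DSZ21]. Even on a cube, finding one is PPAD-hard [BC26] and takes exponentially many queries [BCCH26]. Convergence itself is also an issue. Common methods can be attracted to cycles [HMC21], and continuous rules that fix every equilibrium cannot always make the equilibria a stable global attractor [SFJP26].

Daskalakis, Golowich, Skoulakis and Zampetakis [DGSZ22] write the problem as a variational inequality for a field $V$ on $[0,1]^n$ with Lipschitz Jacobian. Their main theorem says that the unit-speed dynamics STON'R stops at a solution under three assumptions. The first asks that a principal block of the Jacobian be invertible wherever the corresponding coordinates of $V$ vanish. The other two are transversality conditions at the boundary. The authors conjecture that a small random perturbation enforces all three. (We refer throughout to the October 2022 version.)

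The extension of STON'R to multiplayer games [KKV26] keeps nondegeneracy assumptions, as does the global convergence theorem of [HS26] for a related solution concept. Classical homotopy methods [Sma76, CMY78] can avoid such assumptions by randomization, but give no rate. Attias et al. [ADDYZ26] quantify a homotopy method on the ball. For a target $\varepsilon$ fixed in advance, it finds one $\varepsilon$-solution of a worst-case instance in time $(C/\varepsilon)^{O(n)}$. This leaves the following question. *How fast can the last iterate of a dynamics converge, if it has to converge on every smooth instance?*

### 1.1 Our Contribution

We answer this question for variational inequalities, the setting of the theorem of [DGSZ22]. **With no assumption beyond smoothness of order $p$, the last iterate can converge at rate $t^{-p/(n-1)}$, and for $n\ge3$ this exponent is optimal among all local dynamics (Theorem 1).** The smoothness assumed in [DGSZ22] is the case $p=2$.

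The lower bound does not follow from query lower bounds for fixed points [HPV89, CD08, CT07]. A single prescribed accuracy $\varepsilon$ can be reached in time $O(\varepsilon^{-(n-2)/p})$ (Remark 1). The larger exponent $(n-1)/p$ is the price of remaining accurate while continuing to improve.

The optimal dynamics stores a map of the region it explores. We therefore also remove the assumptions from STON'R, which stores very little (Theorem 2). This proves a corrected form of the conjecture of [DGSZ22]. Its literal form is false (Section 1.2).

| Method | Needs beyond smoothness | Guarantee |
|---|---|---|
| STON'R [DGSZ22, KKV26] | three assumptions | stops, in time depending on conditioning |
| Random homotopy [CMY78] | nothing | approaches the solution set, no rate |
| Smoothed homotopy [ADDYZ26] | $\varepsilon$ given in advance | one $\varepsilon$-solution in $(C/\varepsilon)^{O(n)}$ steps |
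| **Theorem 1** | nothing | gap $O(t^{-p/(n-1)})$ at all large $t$, optimal exponent |
| **Theorem 2** | nothing | for every small $\varepsilon$, expected time $O(\varepsilon^{-(n-1)/p})$ with gap above $\varepsilon$ |

As in [DGSZ22], our time is distance travelled, not computational work. The upper bounds apply to all smooth min-max problems on a cube. We do not claim that the exponent is optimal within that subclass.

### 1.2 A Warm-Up Example

Let $n=2$ and $V_1(x)=\|x-(\frac12,\frac12)\|_2^2-\frac18$, which is $-\partial f/\partial x_1$ for a cubic objective $f$. Let $\tilde V_1$ be any $C^1$ function with $|\tilde V_1-V_1|<\frac1{16}$. The set $\{\tilde V_1\le0\}$ is nonempty, compact, and contained in $(0.06,0.94)^2$. At a point of this set with largest $x_2$, both $\tilde V_1$ and $\partial\tilde V_1/\partial x_1$ vanish. Thus Assumption 1 of [DGSZ22] fails after every small perturbation of the field and of the sides of the square.

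## 2 Solution Concept

Let $n\ge2$, $K=[0,1]^n$ and $[m]=\{1,\dots,m\}$. The *gap* of a continuous field $V:K\to\mathbb R^n$ is
$$G_V(x)=\max_{y\in K}\langle V(x),y-x\rangle .$$
A point is a *solution* if its gap is zero. By compactness, a curve whose gap tends to zero approaches the set of solutions. For any two fields,
$$|G_V(x)-G_{V'}(x)|\le\|V(x)-V'(x)\|_1.\tag{1}$$
A game corresponds to $V=(-\nabla_\theta f,\nabla_\omega f)$. If $\nabla f$ is $\Lambda$-Lipschitz, neither player gains more than $G_V(x)+\Lambda\delta^2/2$ from a deviation of length $\delta$ at $x$.

Coordinate $j$ is *boundary-satisfied* at $x$ if $x_j=0$ and $V_j(x)\le0$, or $x_j=1$ and $V_j(x)\ge0$. It is *satisfied* if it is boundary-satisfied or $V_j(x)=0$. Solutions are exactly the points where all coordinates are satisfied. We write $A(x)=\{j:0<x_j<1\}$ for the free coordinates, and $\partial_AV_S$ for the Jacobian block with rows $S$ and columns $A$.

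**Definition 1.** For an integer $p\ge1$, a $C^{p-1}$ field $V$ is *$(p,L)$-smooth* if
$$\big|(D^{p-1}V_j(x)-D^{p-1}V_j(y))[v_1,\dots,v_{p-1}]\big|\le L\|x-y\|_\infty$$
for all $j$, all $x,y\in K$ and all vectors with $\|v_l\|_\infty\le1$.

An $L$-Lipschitz Jacobian in the sense of [DGSZ22] implies $(2,nL)$-smoothness. When convenient, we extend $V$ beyond $K$ with Lipschitz derivatives of order $p-1$. If $P$ is the Taylor polynomial of degree $p-1$ at a point of a cube of side $h$ in $K$, then on that cube
$$|V_j-P_j|\le \frac{Lh^p}{p!},\qquad\text{and for }p\ge2,\qquad\|\nabla V_j-\nabla P_j\|_1\le \frac{Lh^{p-1}}{(p-1)!}.\tag{2}$$

**Definition 2.** A deterministic *local dynamics* assigns to each field $V$ in a given class a 1-Lipschitz curve $x_V:[0,\infty)\to K$. The initial point does not depend on $V$. Whenever $V'=V$ on a neighborhood of $x_V([0,t])$, we require $x_{V'}=x_V$ on $[0,t]$. A randomized local dynamics is a random choice of a deterministic one.

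## 3 Ridges and Basins: High-Level Description

STON'R follows *ridges*. These are curves on which the first $i-1$ coordinates stay satisfied while it tries to satisfy coordinate $i$. In Section 1.2, a ridge merely turns around. This violates Assumption 1 but does not harm the dynamics. Harm comes from ridges that branch or meet the boundary badly, and adding a random constant vector $\xi$ to the field prevents that.

To solve the original problem, the tilt must vanish. We add a coordinate $u$ and run STON'R on the field $(uV(x)+\xi,\,1)$. Its last coordinate is never satisfied, so the dynamics is forced towards $u=\infty$, where the relative tilt $\xi/u$ disappears. This is a form of the probability-one homotopy of [CMY78]. Qualitative convergence, and finite length at nondegenerate limits, are classical for such homotopies.

A ridge may spend a long time in a region of tiny gap that contains no solution, and then climb out. A last-iterate rate therefore needs more. Our *basin dynamics* commits to a connected region of small gap only after it has certified that the region contains an exact solution. It then explores that region at a finer scale without leaving it.

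## 4 Two Topological Arguments of Convergence

Ridge following rests on the parity argument used in [DGSZ22].

**Lemma 1.** In a finite directed graph with all in-degrees and out-degrees at most 1, the walk from a node of in-degree 0 repeats no node and ends at a node of out-degree 0.

The certificate for basins is the fixed point index, in the spirit of Kinoshita's essential components [Kin52]. Take interiors and boundaries relative to $K$. For compact $X\subseteq K$ with no solution on $\partial X$, let $\operatorname{ind}(V,X)$ be the index of $x\mapsto\Pi_K(x+V(x))$ on the interior of $X$. Here $\Pi_K$ is Euclidean projection, so the fixed points are the solutions.

**Lemma 2** ([Dol65])**.** The index is an integer with the following properties.

1. $\operatorname{ind}(V,K)=1$, and a set without solutions has index 0.
2. If finitely many disjoint compact subsets of $X$ contain all solutions in $X$ in their interiors, their indices sum to $\operatorname{ind}(V,X)$.
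3. The index is constant along any homotopy of fields that has no solution on $\partial X$.

## 5 Detailed Description and Main Results

### 5.1 The Dynamics

A *level-$j$ cell* is a closed cube of the grid of side $4^{-j}$ in $K$. Put $\delta_j=nL4^{-jp}$.

> **Dynamics 1 (basin dynamics).** Set $X_0=K$. In stage $j=0,1,\dots$:
> 1. Without leaving $X_j$, visit a point of every level-$(j+1)$ cell $Q$ that meets $X_j$. Record the Taylor polynomial $P_Q$ of degree $p-1$ there.
> 2. Form $Y=\bigcup_Q\{x\in Q:G_{P_Q}(x)\le2\delta_{j+1}\}$.
> 3. Choose a connected component $X_{j+1}\subseteq X_j$ of $Y$ with nonzero index, and walk to it inside $X_j$.

We will see that the recorded polynomials determine the indices in step 3.

Next let $W$ be a field with Lipschitz Jacobian on $[0,1]^m$. Everything below applies to any box, with 0 and 1 replaced by the endpoints of its sides. For $i\in[m]$ and $S\subseteq[i-1]$, the *ridge* $R_{i,S}$ consists of the points of the box where

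- $W_S=0$ and $W_i\ge0$,
- every $j\in[i-1]\setminus S$ is boundary-satisfied, and
- $x_j=0$ for all $j>i$.

Define the vector $d^i_S(x)$ by letting $\langle d^i_S(x),v\rangle$ be the determinant whose $j$-th row is $-\nabla W_j(x)$ for $j\in S$, is $v$ for $j=i$, and is $e_j$ otherwise. After normalization, this is the direction used in [DGSZ22]. The following is their dynamics, with epochs of zero duration skipped.

> **Dynamics 2 (STON'R).** Start at the origin in epoch $(i,\emptyset)$, where $i$ is the first unsatisfied coordinate. Stop as soon as a solution is reached. In epoch $(i,S)$, move at unit speed along $d^i_S$ until an inequality defining $R_{i,S}$ is about to fail.
> - *Sideways.* If it concerns a coordinate $j<i$, start epoch $(i,S\triangle\{j\})$.
> - *Up.* If it is $W_i\ge0$ or $x_i\le1$, start epoch $(i',A(x))$, where $i'$ is the first unsatisfied coordinate.
> - *Down.* If it is $x_i\ge0$, start epoch $(i',A(x)\setminus\{i'\})$, where $i'$ is the last coordinate with $x_{i'}>0$.

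> **Dynamics 3 (annealed STON'R).** Fix $u_0>0$ and draw $\xi$ uniformly from $[-1,1]^n$. Run Dynamics 2 on $W(x,u)=(uV(x)+\xi,\,1)$ over $K\times[u_0,\infty)$. Parametrize the $x$-part of the path by arc length.

If the curve $x(t)$ of Dynamics 1 or 3 has finite length, it stops at its endpoint. Dynamics 3 does not need to know $p$ or $L$.

### 5.2 Our Main Theorems

**Theorem 1.** Let $p\ge1$.

**(a)** There is $C=C(n,p)$ such that, for every $L>0$ and every initial point, Dynamics 1 can be run as a deterministic local dynamics that satisfies
$$G_V(x(t))\le C\,L\,t^{-p/(n-1)}\qquad\text{for all }t\ge C$$
on every $(p,L)$-smooth field $V$.

**(b)** Let $n\ge3$, $\alpha>p/(n-1)$ and $C_0\ge1$. For every randomized local dynamics there is a $(p,1)$-smooth $C^\infty$ field $V$, with all partial derivatives of order at most $p$ bounded by 1, such that
$$\Pr\big[G_V(x(t))\le C_0t^{-\alpha}\text{ for all }t\ge C_0\big]\le 1/C_0 .$$

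In particular, for $n\ge3$ no local dynamics stops at a solution within a time that depends only on dimension and smoothness.

**Theorem 2.** Let $V$ be $(p,L)$-smooth with $p\ge2$, and put
$$H(u)=3n(24p)^n\Big(1+(uL/p!)^{1/p}\Big)^{n-1}.$$

**(a)** Almost surely, Dynamics 3 is well defined and $G_V(x(t))\to0$.

**(b)** For every $0<\varepsilon\le n/u_0$, the expected total time at which $G_V(x(t))>\varepsilon$ is at most $H(n/\varepsilon)$.

**(c)** Almost surely, Dynamics 3 stops at an exact solution in finite time in each of these cases:

- (i) $\partial_SV_S(z)$ is invertible whenever $z$ is a solution and $V_S(z)=0$;
- (ii) $V$ is definable in an o-minimal structure, for example real-analytic near $K$.

If $V$ is a polynomial of degree less than $p$, the expected stopping time is at most $3n(24p)^n$, whatever its coefficients.

**(d)** For every $\sigma>0$, unmodified STON'R on $V+\sigma\xi$ almost surely stops at a point with $G_V\le n\sigma$. Its expected time is at most $H(1/\sigma)$.

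Theorem 2 rests on a weaker replacement for the assumptions of [DGSZ22].

**Definition 3.** A field $W$ on an $m$-dimensional box is *regular* if $\partial_{A(x)}W_S(x)$ has rank $|S|$ whenever $i\in[m]$, $S\subseteq[i-1]$, $W_S(x)=0$ and $A(x)\subseteq S\cup\{i\}$.

**Lemma 3.** If $W$ is regular and has Lipschitz Jacobian, Dynamics 2 is well defined and stops at a solution in finite time. It traverses no part of a ridge twice.

### 5.3 Sketch of Proof of Theorem 1

For the upper bound, a basin at scale $h$ has gap $O(h^p)$. It consists of $O(h^{-n})$ semialgebraic pieces, each of which can be crossed in time $O(h)$. Exploring it therefore takes time $O(h^{-(n-1)})$.

The lower bound has four steps.

1. We hide the sink of a flow in a graph with $M$ nodes, so that finding it requires inspecting nearly $M$ nodes.
2. We draw the nodes as $M\approx\eta^{-(n-1)}$ curves at spacing $\eta$, braided so that their cross-sections resemble a Cantor set.
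3. We turn the flow into a field. Away from the sink, its gap is at least about the $p$-th power of the distance to the curves.
4. A dynamics that converges too quickly is soon confined to an $h$-neighborhood of the curves. This neighborhood consists of long, separate corridors, so only about $(h/\eta)^{n-1}$ curves can be inspected per unit of time. At every scale $h$, the next deadline arrives before more than a tiny fraction has been seen.

# Appendix

## A Discussion of the Assumptions and the Bounds

**Lemma 3 contains the theorem of [DGSZ22].** Take $x,i,S$ as in Definition 3, with $W=V$. Their Assumption 1 bounds the singular values of $\partial_SV_S(x)$ below by $\sigma_{\min}>0$. Hence $J(x)=\partial_{S\cup\{i\}}V_S(x)$ has the same lower bound and a one-dimensional kernel. Assumption 2 says that $A(x)$ misses at most one index $j$ of $S\cup\{i\}$. Assumption 3 says that a nonzero kernel vector has nonzero $j$-th entry, so deleting column $j$ leaves an invertible matrix. Thus $V$ is regular.

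The time bound can be made explicit. Let $V$ be $(2,L)$-smooth and $N=\lfloor2\sqrt nL/\sigma_{\min}\rfloor+1$. Cut a face with free coordinates $S\cup\{i\}$ into cubes of side $1/N$. If $x,y,z$ are zeros of $V_S$ in one cube, then $\|J(x)(y-z)\|_2\le\frac12\sigma_{\min}\|y-z\|_2$. So projection onto $\ker J(x)$ shrinks distances between these zeros by a factor of at most 2, and they form a set of length at most $2\sqrt n/N$. Summing over cubes and faces, STON'R stops by time $2\sqrt n\,3^nN^{n-1}$.

**The exponent in Theorem 2(d) is exact.** For a positive integer $N$, let $\phi(s)=\frac12+\frac14\sin(4\pi Ns)$. Put $V_j=5\sigma(\phi(x_{j+1})-x_j)$ for $j<n$, and $V_n=5\sigma$. This field is $(p,L)$-smooth with $L=\frac54\sigma(4\pi N)^p$.

After the tilt, coordinate $j<n$ is satisfied exactly when $x_j=\phi(x_{j+1})+\xi_j/5$. STON'R must follow this curve from $x_n=0$ to $x_n=1$. Each monotone passage of $x_{j+1}$ through an interval of length $\frac12$ causes at least $N$ such passages of $x_j$. The time is therefore at least $N^{n-1}=\Omega((L/\sigma)^{(n-1)/p})$.

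## B Proof of Theorem 1(a)

We use the following fact [YC04, Chapter 4]. Suppose that a subset of a cube of side $h$ in $\mathbb R^n$ is defined by $s$ polynomial inequalities of degree at most $p$. Then it has at most $\beta$ connected components, and any two points of a component are joined within it by a path of length at most $\beta h$, where $\beta$ depends only on $n,s,p$.

The condition $G_P(x)\le\delta$ means that $\langle P(x),y-x\rangle\le\delta$ for all $2^n$ vertices $y$ of $K$. So the fact applies to the sets in step 2 with $\beta=\beta(n,p)$. Call their components *pieces*, and regard $K$ as the only piece of level 0. We maintain three invariants.

1. $X_j$ is a connected union of at most $\beta4^{jn}$ pieces of level $j$, and contains the current point.
2. $G_V\ge\delta_j$ on $\partial X_j$. If $j\ge1$, then also $G_V\le3\delta_j$ on $X_j$.
3. $\operatorname{ind}(V,X_j)\ne0$.

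They hold for $j=0$, since $K$ has empty relative boundary. Assume that they hold for $j$.

*Length of the stage.* The pieces are closed and their union is connected, so their intersection graph is connected. Traverse a spanning tree depth-first. In each piece, detour to the at most $6^n$ cells of level $j+1$ that it meets. This tour and the final walk take time $O(4^{jn}4^{-j})=O(4^{j(n-1)})$.

*The new components.* By (1) and (2), $|G_V-G_{P_Q}|\le\delta_{j+1}$ on each visited cell $Q$. Therefore $Y$ contains every solution in $X_j$, and $G_V\le3\delta_{j+1}<\delta_j$ on $Y$. So $Y$ misses $\partial X_j$, and every component $X'$ of $Y$ that meets $X_j$ lies inside $X_j$.

Let $x\in\partial X'$. All level-$(j+1)$ cells containing $x$ were visited. If $G_{P_Q}(x)<2\delta_{j+1}$ held for all of them, a connected neighborhood of $x$ would lie in $Y$, and hence in $X'$. Thus one of them has $G_{P_Q}(x)\ge2\delta_{j+1}$.

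Call a continuous field $V'$ *consistent* if $\|V'-P_Q\|_1\le\delta_{j+1}$ on every visited cell $Q$. By (1), every consistent field has $G_{V'}\ge\delta_{j+1}$ on $\partial X'$. The consistent fields form a convex set containing $V$. By Lemma 2(3), they all give $X'$ the same index, so the recorded data determine it. By Lemma 2(2), some $X'$ has nonzero index. This restores the invariants. Making all choices by fixed rules from the recorded data gives a deterministic local dynamics.

*The rate.* Stage $j\ge1$ begins by time $C'4^{j(n-1)}$, where $C'=C'(n,p)$. From then on, the curve remains in the closed set $X_j$, where the gap is at most $3nL4^{-jp}$. Taking the largest $j$ with $C'4^{j(n-1)}\le t$ proves the bound. ∎

**Remark 1.** For one prescribed $\varepsilon$, bisection in the manner of [CD08] is faster. Use a dyadic grid of side $h\le\frac12$ with $3nLh^p\le\varepsilon$. Maintain a box of nonzero index, halve its longest side, and record Taylor polynomials in the cells on both sides of the cut. If one of these cells has a point with $G_{P_Q}\le2nLh^p$, go there. Otherwise the data determine the indices of both halves, as above, and we keep a half of nonzero index. The process stops before the box becomes a single cell. A cut of diameter $s$ takes time $O(s^{n-1}h^{2-n})$, so the total is $O(h^{-(n-2)})$.

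## C Proof of Theorem 1(b)

### C.1 Parameters and Lemmas

Put $b=p/\alpha<n-1$. Since $n\ge3$, we can fix an integer $B\ge2$ so large that
$$q:=B^{n-1}\quad\text{and}\quad\lambda:=\frac1{2B}\quad\text{satisfy}\quad q>\lambda^{-\max(b,1)}.\tag{3}$$
Let $k$ be large, and put $M=q^k$ and $\eta=\lambda^k$. The constants $c,C>0$ and the polynomials $\operatorname{poly}(k)$ may change from line to line. They depend only on $n,p,\alpha,C_0,B$.

Let $\Sigma=\{0,\dots,B-1\}^{n-1}$. Consider the graph on the words $\Sigma^k$ in which two words are adjacent if they differ in exactly one letter. A *flow with sink $v$* is an antisymmetric integer function on the oriented edges whose net outflow is $\mathbb 1_0-\mathbb 1_v$. *Querying* a word reveals the flow on its edges.

**Lemma 4.** There is a random flow $\Phi$, with random sink $v$, such that:

1. $\|\Phi\|_\infty\le\operatorname{poly}(k)$ with probability $1-o(1)$;
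2. every deterministic strategy making at most $N$ queries queries $v$ with probability at most $4e(k+1)N/M$.

Call a flow *bounded* if it satisfies the bound in part 1. Let $o$ be the center of $K$.

**Lemma 5.** There are curves $\Gamma_w\subset o+[0,\frac14]^n$ for $w\in\Sigma^k$, with $\Gamma_0$ starting at $o$, and radii $r_j=c\lambda^j/k^2$, such that the following holds for $\Gamma=\bigcup_w\Gamma_w$.

1. If $w,w'$ are adjacent, then $\operatorname{dist}(\Gamma_w,\Gamma_{w'})\le C\eta$.
2. Let $0\le j\le k$. Let $X$ be compact and connected, with diameter at most $k^{-2}$ and with every point within $r_j$ of $\Gamma$. Then at most $q^{k-j}$ curves come within $r_j$ of $X$.

Applying part 2 to a single point, with $j=k-O(\log k)$, shows that for every constant $C$,
$$\text{at most }\operatorname{poly}(k)\text{ curves come within }C\eta\text{ of any point.}\tag{4}$$

**Lemma 6.** There is a constant $C_1$ such that the tubes $T_w=\{x:\operatorname{dist}(x,\Gamma_w)\le C_1\eta\}$ have the following property. To each bounded flow $\Phi$ with sink $v$ one can assign a $C^\infty$ field $V_\Phi$ such that:

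1. all partial derivatives of $V_\Phi$ of order at most $p$ are bounded by $n^{-p}$ on $K$;
2. $G_{V_\Phi}(x)\ge(\operatorname{dist}(x,\Gamma)+\eta)^p/\operatorname{poly}(k)$ for $x\in K\setminus T_v$;
3. if $\Phi$ and $\Phi'$ give the same answers on a set $\mathcal Q$ of words, then $V_\Phi=V_{\Phi'}$ outside $\bigcup_{w\notin\mathcal Q}T_w$.

### C.2 Main Steps of the Proof

Fix a deterministic local dynamics. Say that it *succeeds* on a bounded flow $\Phi$ if its gap on $V_\Phi$ is at most $C_0t^{-\alpha}$ for all $t\ge C_0$. Suppose that it succeeds, and let $t^*$ be the first time it touches $T_v$. By Lemma 6(2),
$$\operatorname{dist}(x(t),\Gamma)+\eta\le\operatorname{poly}(k)\,t^{-1/b}\qquad(C_0\le t<t^*).$$
Set $t_j=\operatorname{poly}(k)\lambda^{-bj}$, using one sufficiently large polynomial for all $j$. Then $t^*\le t_k$, and $\operatorname{dist}(x(t),\Gamma)\le r_j$ for $t_j\le t<t^*$.

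*Step 1: few tubes are touched by time $t^*$.* By (3), there is $\theta\in(0,1)$ with $\lambda^{-1-b\theta}<q$. Put $j_0=\lfloor\theta k\rfloor$. Cut $[0,t_{j_0}]$ into intervals of duration at most $\eta$. By (4), the number of tubes touched in this period is at most
$$\operatorname{poly}(k)\,\lambda^{-(1+b\theta)k}.$$

Let $j_1$ be the largest $j\le k$ with $r_j\ge C_1\eta$, so that $q^{k-j_1}\le\operatorname{poly}(k)$. For each $j\ge j_0$ with $t_j<t^*$, cut $[t_j,\min(t_{j+1},t^*)]$ into intervals of duration at most $k^{-2}$. Apply Lemma 5(2) at level $\min(j,j_1)$. It shows that each interval touches at most $\operatorname{poly}(k)q^{k-j}$ tubes. This period therefore contributes at most
$$\operatorname{poly}(k)\,M\,(\lambda^{-b}/q)^{j}.$$
Since $\lambda^{-b}<q$ and $j\ge j_0$, the total over all periods is at most $N:=Me^{-ck}$ for large $k$. This bound does not depend on the dynamics.

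*Step 2: simulation by queries.* Consider the following strategy. Having queried a set $\mathcal Q$, choose by a fixed rule a bounded flow $\Phi'$ that agrees with the answers. Run the dynamics on $V_{\Phi'}$ until it first touches a tube $T_w$ with $w\notin\mathcal Q$, and query such a $w$. Halt if there is no such flow or tube.

Suppose that the true flow $\Phi$ is bounded. By Lemma 6(3), the two fields agree on the open complement of the unqueried tubes. By locality and continuity, the two trajectories coincide up to and including the time of first contact. So the strategy queries the tubes in the order in which the true trajectory touches them. If the dynamics succeeds, $v$ is among the first $N$ queries.

*Step 3: averaging.* By Lemma 4(2), the probability that $\Phi$ is bounded and the dynamics succeeds is at most $4e(k+1)e^{-ck}$. The same holds for a randomized dynamics, by averaging. By Lemma 4(1), for large $k$ some bounded flow has success probability at most $1/C_0$. Lemma 6(1) gives the required smoothness of its field. ∎

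### C.3 Proof of Lemma 4

Lower bounds of this kind for finding the end of a path appear in [CT07, GR18]. Allowing multiplicities gives a short proof, using the shift property of Laplace noise familiar from differential privacy [DMNS06].

Let $\gamma(w,w')$ be the path that changes $w$ into $w'$ letter by letter from the left, viewed as a unit flow. Fix an orientation of each cycle $O$ of length 3 or 4. Choose $v$ uniformly, and choose independent integers $z_O$ with $\Pr[z_O=z]\propto e^{-|z|/k^2}$. Put
$$\Phi=\gamma(0,v)+\sum_Oz_O\,O.$$
There are at most $2M^4$ such cycles, and $\Pr[|z_O|>k^4]\le2e^{-k^2}$. Each edge lies on $\operatorname{poly}(k)$ of them. A union bound proves part 1.

Suppose that $w,w'$ differ only in letter $i$. The paths from 0 to $w$ and to $w'$ coincide before step $i$ and run in parallel afterwards. So the circulation
$$\gamma(0,w)+\gamma(w,w')-\gamma(0,w')$$
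is a signed sum of at most one triangle and $k-i$ squares. By telescoping, for arbitrary $w,w'$ it is a signed sum of at most $k^2$ of our cycles.

Adding $\gamma(w,w')$ to $\Phi$ therefore moves the sink from $w$ to $w'$ and shifts $(z_O)$ by a fixed vector of $\ell_1$-norm at most $k^2$. If this path avoids the words queried in a transcript $\tau$, the answers do not change. In that case,
$$\Pr[\tau\mid v=w]\le e\,\Pr[\tau\mid v=w'].$$

Call $w$ *hidden* if $\gamma(w,w')$ avoids the queried words for at least $M/2$ words $w'$, and *exposed* otherwise. By the last inequality, a hidden word has posterior probability at most $2e/M$ of being the sink. Each word lies on at most $(k+1)M$ of the $M^2$ paths. So $N$ queries expose at most $2(k+1)N$ words, including the queried ones.

The words newly exposed by a query are determined by the transcript before that query, and are hidden at that moment. Summing over the queries, the probability that $v$ is ever exposed is at most $(2e/M)\cdot2(k+1)N$. ∎

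### C.4 Proof of Lemma 5

Let $I=[0,1]^{n-1}$, and put $\phi_a(y)=a/B+\lambda y$ for $a\in\Sigma$. The cubes $\phi_a(I)$ lie in $I$ and are at mutual distance at least $\lambda$.

There are homotheties $\psi^s_{aa'}:I\to I$, Lipschitz in $s\in[0,1]$, with
$$\psi^0_{aa'}=\phi_a\phi_{a'},\qquad\psi^1_{aa'}=\phi_{a'}\phi_a,$$
whose ratios are at least $c$ and whose $q^2$ images are always at mutual distance at least $c$. To construct them, shrink the $q^2$ cubes sufficiently about their centers, move the centers by a piecewise linear motion without collisions, and inflate the cubes again. The motion exists because configurations of distinct labelled points in an open cube of dimension $n-1\ge2$ form a connected open set.

Choose orderings $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{k^2}$ of the $k$ letter positions so that every position comes last in some ordering, and consecutive orderings are equal or differ by an adjacent transposition. Repeatedly moving the first position to the end achieves this.

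List the letters of $w$ in the order $\pi_l$ as $a_1,\dots,a_k$, and put $z_l(w)=\phi_{a_1}\cdots\phi_{a_k}(0)$. If $\pi_{l+1}=\pi_l$, keep $z_t(w)$ constant on $[l,l+1]$. If $\pi_{l+1}$ exchanges places $i$ and $i+1$, put
$$z_{l+s}(w)=\phi_{a_1}\cdots\phi_{a_{i-1}}\,\psi^s_{a_ia_{i+1}}\,\phi_{a_{i+2}}\cdots\phi_{a_k}(0).$$
The map $t\mapsto z_t(w)$ is $C$-Lipschitz. If two words first differ at place $j$ in the order $\pi_l$, their points stay at distance at least $c\lambda^j$ on $[l,l+1]$. For $j\in\{i,i+1\}$ this follows from the separation of the images of the $\psi$'s. For other $j$ it follows from the separation of the images of the $\phi$'s and the lower bound on the ratios. Define
$$\Gamma_w=\{o+\tfrac14(z_t(w),\,t/k^2):0\le t\le k^2\}.$$

If $w,w'$ differ in one letter, their curves are within $C\lambda^{k-1}$ at the height where that letter comes last. This proves part 1.

For part 2, all curve points within $r_j$ of $X$ have parameters $t$ in an interval of length at most 12. Fix an ordering $\pi$ used in this interval. The other orderings used there differ from it by a bounded number of adjacent transpositions. Hence words with different prefixes of length $j$ in the order $\pi$ satisfy $\|z_t(w)-z_t(w')\|\ge c'\lambda^j$ throughout the interval. By the Lipschitz bound in $t$, the corresponding portions of their curves are at distance at least $c''\lambda^j/k^2$. This exceeds $2r_j$ if the constant in $r_j$ is small enough.

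For each prefix, take the points of $X$ within $r_j$ of a curve with that prefix. These sets are closed, disjoint, and cover $X$. Since $X$ is connected, only one is nonempty. Exactly $q^{k-j}$ words have that prefix. ∎

### C.5 Proof of Lemma 6

Encoding a path in a field whose only zeros lie at its end goes back to [HPV89]. We encode a flow, and then make the field grow away from $\Gamma$.

*Step 1: a flow on a grid.* Tile the orthant $o+\mathbb R_{\ge0}^n$ with cells of side $\eta$. Give each word $w$ a home cell containing the initial point of $\Gamma_w$. The home of 0 is the corner cell. For each edge $ww'$, Lemma 5(1) provides a simple path of face-adjacent cells between the two homes that stays within $C\eta$ of $\Gamma_w\cup\Gamma_{w'}$. Fix these paths independently of $\Phi$, and send $\Phi(ww')$ units along each.

By (4), each cell lies on $\operatorname{poly}(k)$ paths. So the net flux through each face is bounded by a fixed integer $m=\operatorname{poly}(k)$.

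*Step 2: bounded fluxes.* Split each cell into subcells of side $h=\eta/m$, indexed by $[m]^n$. Number the units of net flux through each face $1,2,\dots$. Let unit $r$ cross at the subface whose $n-1$ indices all equal $r$. A cell with net outflow $\pm1$ has one further unit, numbered 1, which starts or ends at its subcell $(1,\dots,1)$.

In each cell, match incoming with outgoing units by a fixed rule. A unit that enters with number $r$ and leaves with number $r'$ goes straight to $(r,\dots,r)$. It then changes its indices one at a time to reach $(r',\dots,r')$, and goes straight to its exit. Every subcell on this route has an index equal to $r$ or $r'$. Each number occurs at most $2n+1$ times in a cell, so every subcell lies on at most $n(2n+1)$ routes.

The fluxes through subfaces are now bounded in terms of $n$ alone. Inside a cell, they depend only on the $2n$ fluxes of that cell. Call subcell $(1,\dots,1)$ of the home of $v$ the *sink subcell*. The net outflow is the indicator of the corner subcell minus that of the sink subcell.

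*Step 3: a continuous field.* Let $\mathbb S=\{y:\|y\|_\infty=1\}$. Fix a smooth $\chi:\mathbb R\to[-1,1]$ equal to $-1$ on $[0,\infty)$ and to $1$ on $(-\infty,-1/\sqrt n]$. The background field
$$U^{\rm bg}_j(x)=\chi\big((x_j-\tfrac12)/\|x-o\|_2\big)$$
maps $\mathbb R^n\setminus\{o\}$ to $\mathbb S$. It equals $-\mathbf 1=(-1,\dots,-1)$ on the orthant. Enlarge the corner subcell to the *block* $o+[-h,h]^n$, and let $\mu$ be the degree of $U^{\rm bg}$ on the boundary of the block.

Define $U^0=U^{\rm bg}$ outside the orthant and the block. On a subface with flux $f$, use a fixed map to $\mathbb S$ that equals $-\mathbf 1$ on the rim of the subface and has degree $-\mu f$. Flux and degree are taken with respect to the same normal direction. Use the constant map when $f=0$.

By additivity of the degree, the boundary map of an ordinary subcell has degree $-\mu$ times its net outflow. For the block there is an additional term $\mu$. Thus the degree vanishes everywhere except at the sink subcell. By Hopf's theorem, a map of degree zero between $(n-1)$-spheres extends continuously over the ball. So we can extend $U^0$ into all these subcells with values in $\mathbb S$, using the constant extension in ordinary subcells without flux. In the sink subcell, use any continuous extension to $[-1,1]^n$.

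Use the same extension, up to translation and scaling, whenever the type of subcell and its fluxes are the same. Only finitely many patterns occur, independently of $k$. Hence $y\mapsto U^0(o+hy)$ has a modulus of continuity independent of $k$ and $\Phi$. Also, $U^0=U^{\rm bg}$ at distance more than $C\eta$ from $\Gamma$.

*Step 4: smoothing and weighting.* Mollify $U^0$ at radius $ch$ to obtain a smooth $U$ with $\|U-U^0\|_\infty\le\frac12$. Put $\delta(x)=\operatorname{dist}(x,\Gamma)+\eta$. The derivatives of $U$ of order $l$ are $O(h^{-l})$ everywhere. At distance more than $C\eta$ from $\Gamma$ they are $O(\|x-o\|^{-l})$, by homogeneity of the background. Since $o\in\Gamma$,
$$\|D^lU\|\le\operatorname{poly}(k)\,\delta^{-l}\qquad(0\le l\le p).$$

Every closed set in Euclidean space has a regularized distance [Ste70, Chapter VI, Theorem 2]. This function is smooth off the set and comparable to the distance, and its derivatives of order $l$ are $O(\mathrm{dist}^{1-l})$, with constants independent of the set. Take the regularized distance to $\Gamma\times\{0\}\subset\mathbb R^{n+1}$, and let $\rho(x)$ be its value at $(x,\eta)$. Then $c\delta\le\rho\le C\delta$ and $\|D^l\rho\|\le C\delta^{1-l}$. Define
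$$V_\Phi=\rho^p\,U/\operatorname{poly}(k).$$
By Leibniz's rule, part 1 holds if this polynomial is large enough.

For part 2, the sink subcell lies in $T_v$ when $C_1$ is large. At any $x\in K$ outside that subcell, there is a coordinate $j$ with $|U_j^0(x)|=1$ that can move by $\frac18$ in the direction of $U^0_j(x)$ without leaving $K$. This is clear if $x\in[\frac18,\frac78]^n$. Otherwise $U^0(x)=U^{\rm bg}(x)$, and we take $j$ maximizing $|x_j-\frac12|$. Hence $G_U(x)\ge\frac1{16}$, which gives part 2.

For part 3, the value $V_\Phi(x)$ depends only on the flow along edges $ww'$ whose cell paths pass within $C\eta$ of $x$. For such an edge, $x\in T_w\cup T_{w'}$ when $C_1$ is large. If $x$ lies in no unqueried tube, one endpoint of the edge was queried, so $\Phi$ and $\Phi'$ agree on that edge. ∎

## D Proof of Lemma 3

We follow the pivoting argument of [DGSZ22], using only regularity. First assume $W_m\equiv1$.

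*Ridges are curves.* Let $x\in R_{i,S}$. Put $A=A(x)\subseteq S\cup\{i\}$ and $Z=\{j\le i:W_j(x)=0\}\supseteq S$. Regularity applies to $Z$, with index $i$ if $i\notin Z$ and with index $i+1\le m$ otherwise. So $\partial_AW_Z$ has rank $|Z|$, and $|Z|\le|A|$. The number of tight inequalities at $x$ is therefore
$$(|Z|-|S|)+(|S|+1-|A|)\le1 .$$
If none is tight, the ridge is a $C^1$ curve near $x$ with nonzero tangent $d^i_S$. If one is tight, $\partial_AW_Z$ is square and invertible. Up to sign, its determinant is the derivative of the tight constraint along $d_S^i$, so the curve crosses that constraint transversally.

Thus each ridge is a compact oriented $C^1$ curve with boundary. It consists of finitely many circles and arcs, all of finite length. Every arc has one entrance and one exit.

*Sideways endpoints.* Let $j<i$ and $j\notin S$. An endpoint of $R_{i,S}$ with $W_j=0$ is an endpoint of $R_{i,S\cup\{j\}}$ with $x_j\in\{0,1\}$, and conversely. Exchanging rows $i,j$ of the determinant and negating one of them gives
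$$\langle d^i_S,\nabla W_j\rangle=\langle d^i_{S\cup\{j\}},e_j\rangle .$$
When $x_j=0$, the respective constraints are $W_j\le0$ and $x_j\ge0$. When $x_j=1$, they are $W_j\ge0$ and $x_j\le1$. In both cases, the point is an exit of one arc and an entrance of the other.

*Up and down endpoints.* At such an endpoint, $Z=A$. Consider an up endpoint with $i<m$. For $i<j<m$ we have $W_j(x)\ne0$, since otherwise regularity would fail for the set $A\cup\{j\}$. The first unsatisfied coordinate $i'$ exists because $W_m=1$, and $x$ is a down endpoint of $R_{i',A}$.

Conversely, let $x\ne0$ be a down endpoint of $R_{i',A}$. Then $i'$ is its first unsatisfied coordinate. If $i$ is the last coordinate with $x_i>0$, then $x$ is an up endpoint of $R_{i,A\setminus\{i\}}$. These two operations are inverse to each other.

Put $\Delta=\det(-\partial_AW_A(x))\neq0$. At the up endpoint, either $x_i=1$ and $\langle d^i_S,e_i\rangle=\Delta$, or $W_i=0$ and $\langle d^i_S,-\nabla W_i\rangle=\Delta$. So it is an exit exactly when $\Delta>0$. At the down endpoint, $\langle d^{i'}_A,e_{i'}\rangle=\Delta$, so it is an entrance exactly when $\Delta>0$.

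*Conclusion.* The rules of Dynamics 2 pair exits with entrances. The only unpaired endpoints are the origin and those with $x_m=1$. The origin is an entrance, since there $A=\emptyset$ and $\Delta=1$. By Lemma 1, applied with the arcs as nodes, the dynamics reaches $x_m=1$ without repeating an arc.

For general $W_m$, note that regularity does not involve $W_m$. The run coincides with the run for $W_m\equiv1$ until it meets a solution. Indeed, $W_m$ matters only when all other coordinates are satisfied. On entering an epoch with $i=m$ from below or at the start, either the point is a solution or $W_m>0$. While $i=m$, the value $W_m$ stays positive unless a solution is met. So a solution is reached no later than the time when $x_m=1$. ∎

## E Proof of Theorem 2

### E.1 A Counting Lemma

We bound lengths by counting intersections with hyperplanes. Comparing a smooth map with a Taylor polynomial and applying Bézout's bound is Yomdin's method [YC04]. Path lengths under random perturbations were bounded earlier in [ADDYZ26].

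**Lemma 7.** Let $\Psi=P+E:[0,1]^k\to\mathbb R^k$ be $C^1$. Suppose that $P$ is a polynomial of degree at most $p$, and that $|E_j|\le1$ and $\|\nabla E_j\|_1\le p+1$ for all $j$. For $\zeta$ uniform in $[-1,1]^k$, the expected number of solutions of $\Psi=\zeta$ is at most $(8p)^k$.

*Proof.* By the area formula, the expectation equals $2^{-k}\int_{\|\Psi\|_\infty\le1}|\det D\Psi|$. Expand the determinant by multilinearity in its rows, and expand each $\nabla E_j$ in the standard basis. This gives
$$|\det D\Psi|\le\sum_{I,J\subseteq[k],\ |I|=|J|}(p+1)^{k-|I|}\,|\det\partial_JP_I| .$$
On the domain of integration, $\|P_I\|_\infty\le2$. Fix the variables outside $J$. By Bézout's theorem, $P_I$ takes each value at no more than $p^{|I|}$ points where $\det\partial_JP_I\ne0$. By the area formula in the variables $J$, the integral of $|\det\partial_JP_I|$ is at most $(4p)^{|I|}$. There are at most $4^k$ pairs $(I,J)$, and $p+1\le4p$. So the expectation is at most $2^{-k}4^k(4p)^k=(8p)^k$. ∎

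### E.2 Main Steps of the Proof

For $u_1>u_0$, write $Q(u_1)=K\times[u_0,u_1]$.

*Step 1: regularity.* Consider a face of $Q(u_1)$ with free coordinates $A$, and a set $S\subseteq[n]$ with $|A|\le|S|+1$. It suffices that $-\xi_S$ be a regular value of $uV_S(x)$ on the relative interior of the face. When $|A|\le|S|$, the critical values have measure zero by Sard's theorem for $C^1$ maps. When $|A|=|S|+1$, we use Bates's theorem [Bat93]: the critical values of a map from $\mathbb R^{k+1}$ to $\mathbb R^k$ with locally Lipschitz derivative have measure zero. So $W$ is almost surely regular on $Q(u_1)$, simultaneously for any countable set of values $u_1$.

*Step 2: convergence.* Take an unbounded countable set of such values. By Lemma 3, the run on $Q(u_1)$ ends when it first reaches $u=u_1$. These runs extend one another and define an infinite path. The ridges in $Q(u_1)$ have finite length in the variables $(x,u)$, and no part of a ridge is repeated. So the path has only finite length inside each $Q(u_1)$, which forces $u\to\infty$.

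Whenever $u>u_0$, the epoch has $i=n+1$, so $x$ is a solution for $V+\xi/u$. By (1),
$$G_V(x)\le n/u.\tag{5}$$
This proves (a). It also shows that if the $x$-length is finite, the endpoint is an exact solution.

*Step 3: expected length.* Let $\ell(u_1)$ be the $x$-length of the part of the path with $u\le u_1$. Each arc lies in a face $F$ with free coordinates $S\cup\{i\}$. The face determines the epoch, because $i$ is its largest free coordinate. The total variation of a coordinate is the integral of the number of its level crossings. Hence
$$\ell(u_1)\le\sum_F\ \sum_{a\le n\text{ free in }F}\ \int_0^1\#\{(x,u)\in F:x_a=s,\ uV_S(x)=-\xi_S\}\,ds.\tag{6}$$

Let $N=\lfloor(u_1L/p!)^{1/p}\rfloor+1$. The slice $F\cap\{x_a=s\}$ is a box of dimension $|S|\le n$ with at most $n-1$ free $x$-coordinates. Cut each of these coordinates into $N$ equal intervals, and leave $u$ uncut. This produces at most $N^{n-1}$ boxes.

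On each box, write $uV_S=uP_S+u(V_S-P_S)$ for a Taylor polynomial $P$ of degree $p-1$, and rescale the box to a unit cube. The first term has degree at most $p$. By (2), each coordinate of the second term is bounded by 1. Its rescaled $x$-gradient has $\ell_1$-norm at most $p$, and its rescaled $u$-derivative is bounded by 1. So Lemma 7 applies. There are at most $3^{n+1}$ faces, and therefore
$$\mathbb E\,\ell(u_1)\le3^{n+1}\,n\,N^{n-1}(8p)^n\le H(u_1).$$
Letting $u_1$ decrease to $u_0$ gives the same bound for $u_1=u_0$.

By (5), every point of the path with gap above $\varepsilon\le n/u_0$ has $u\le n/\varepsilon$. This proves (b). For (d), take $u_0=1/\sigma$. Multiplying a field by a positive constant does not change its run, so the run of STON'R on $V+\sigma\xi$ is an initial part of our path, contained in $\{u=u_0\}$. By (1), its endpoint has $G_V\le n\sigma$.

*Step 4: finite time.* A polynomial of degree less than $p$ is $(p,0)$-smooth. Letting $u_1\to\infty$ in Step 3 bounds its expected stopping time by $3n(24p)^n$.

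In case (i), fix a face $F$ of $K$ with free coordinates $S\neq\emptyset$. The solutions $z\in F$ with $V_S(z)=0$ form a compact discrete set, so there are finitely many. Points of the ridge $R_{n+1,S}$ over $F$ satisfy (5) and $V_S(x)=-\xi_S/u$. By compactness, for large $u$ they lie in arbitrarily small neighborhoods of these solutions. By the inverse function theorem, they then lie on finitely many curves $x(u)$ with $\|x'(u)\|=O(u^{-2})$. These have finite $x$-length. Epochs $(n+1,\emptyset)$ do not move $x$, and the part of the path with bounded $u$ has finite length. So the total time is finite.

In case (ii), we obtain an analogue of Kurdyka's finite-length theorem for gradient curves [Kur98]. Fix a face of $K\times[u_0,\infty)$, the ridge $R$ in it, and a free coordinate $a\le n$. The slices $R\cap\{x_a=s\}$ form a definable family. The number of connected components in a definable family is uniformly bounded [vdD98, Chapter 3]. By Sard's theorem on the $C^1$ curve $R$, almost every slice is discrete. So almost every slice has boundedly many points. Integrating over $s$ as in (6) shows that the total $x$-length is finite. This proves (c). ∎
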